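\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Win}{Win}

\title{\bfseries Computing $(2,2)$-Ruling Sets Takes $\Omega\big((\log n/\log\log n)^{1/3}\big)$ Rounds,\\ Even in Non-Signaling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(2,2)$-ruling set is an independent set that has a member within distance $2$ of every node. Balliu, Ghaffari, Kuhn, and Olivetti [PODC'22] showed that its randomized node-averaged complexity is $O(1)$. As a function of the number $n$ of nodes, the best published bounds on its randomized worst-case complexity are $\Omega(\log\log n/\log\log\log n)$ and $O(\sqrt{\log n})$. We prove the following.
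\begin{itemize}
\item Computing a $(2,2)$-ruling set in general graphs requires $\Omega\big((\log n/\log\log n)^{1/3}\big)$ rounds in the randomized \LOCAL{} model. For every degree bound $\Delta<n$, it requires $\Omega\big((\log\Delta/\log\log\Delta)^{1/3}\big)$ rounds. This holds already for success probability $2/\log\Delta$, and on graphs in which every neighborhood is a union of $O(\log^{4/3}\Delta)$ cliques.
\item The same bounds hold with shared randomness, in quantum \LOCAL{}, and for all non-signaling outcomes.
\item If every node has to name a ruling set node within distance $2$, the weighted node-averaged complexity is $O(1)$ for all weights given as input, while the node expected complexity is $\Omega\big((\log n/\log\log n)^{1/3}\big)$.
\end{itemize}
The worst-case complexity is therefore $\log^{\Theta(1)}n$, with an exponent between $1/3$ and $1/2$. We do not close this remaining gap.
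\end{abstract}

\section{Introduction}

The round complexity of a distributed algorithm is normally the time at which its last node finishes. Averaged measures, first studied by Feuilloley~\cite{Feu20}, ask how long a typical node takes. Balliu, Ghaffari, Kuhn, and Olivetti~\cite{BGKO22} found that two neighboring problems behave very differently in this respect. For maximal independent set (MIS), the lower bound of Kuhn, Moscibroda, and Wattenhofer (KMW)~\cite{KMW16} survives averaging. If a node may instead be at distance $2$ from the independent set, which defines a $(2,2)$-ruling set, the node-averaged complexity is constant.

It is natural to ask whether this relaxation makes the problem easy for every node, or only for most nodes. There is evidence for the first answer. The problem can be solved in $\poly(\log\log n)$ rounds on trees, on graphs of girth at least $7$, and on graphs of bounded arboricity~\cite{BMU25,BLMU26}, and in $O(\log^* n)$ rounds on line graphs~\cite{KMW18}. These classes contain the instances on which KMW-type bounds for MIS are proved. In this paper we show that, in general graphs, the second answer is the right one.

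\subsection{Our Contributions}

\paragraph{Worst-Case Complexity.}
The fastest published randomized algorithm for $(2,2)$-ruling sets takes $O(\sqrt{\log\Delta})+\poly(\log\log n)$ rounds on $n$-node graphs of maximum degree $\Delta$~\cite{KP12,BKP14,Gha16,RG20}. The strongest published randomized lower bound in terms of $n$ is $\Omega(\log\log n/\log\log\log n)$~\cite{BBO22,BBKO22}. The exponential gap between the two is pointed out in~\cite{BLMU26}. We prove a lower bound of
\[
\Omega\Big(\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^{1/3}\Big)\ \text{ for every }\Delta<n,
\qquad\text{and hence of}\qquad
\Omega\Big(\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\Big)
\]
(Corollary~\ref{cor:worst}). Our hard graphs have only $\poly(\Delta)$ nodes, so the degree bound holds over the entire range of $\Delta$. Each of their nodes lies in $O(\log^{4/3}\Delta)$ cliques that contain all of its edges. With two cliques per node, that is, on line graphs, $O(\log^* n)$ rounds suffice~\cite{KMW18}.

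The bound follows from a trade-off (Theorem~\ref{thm:main}). An algorithm that runs for $T\ge1$ rounds and outputs an independent set cannot promise every node a member within distance $2$ with probability more than $O(T)\cdot\Delta^{-\Omega(1/T^3)}$.

\paragraph{Quantum and Non-Signaling Models.}
Our proof uses only the probabilities with which single nodes are selected, and it never uses independence between distant nodes. It therefore applies to every non-signaling outcome. This includes algorithms with shared randomness and quantum algorithms with shared entanglement.

\paragraph{Averaged and Expected Complexity.}
Appendix~A of~\cite{BGKO22} places two measures between the node-averaged and the worst-case complexity. The \emph{weighted node-averaged complexity} averages with respect to node weights that are part of the input. The \emph{node expected complexity} is the largest expected time of a node, which amounts to averaging with weights that the algorithm is not told. We separate the two for the version of the $(2,2)$-ruling set problem in which every node names a ruling set node within distance $2$. The first measure is $O(1)$ (Theorem~\ref{thm:weighted}), and the second is $\Omega((\log n/\log\log n)^{1/3})$ (Corollary~\ref{cor:exp}).

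\paragraph{Limits of the Results.}
Our exponent $1/3$ does not match the exponent $1/2$ of the best algorithm. We prove nothing about ruling sets with domination distance $3$ or more. The bound on the node expected complexity needs the version with names. The worst-case bound does not.

\subsection{Other Related Work}

Ruling sets were introduced in~\cite{AGLP89}. The lower bounds of~\cite{BBO22,BBKO22} are proved by round elimination on trees. They give $\Omega(\log n/\log\log n)$ rounds for deterministic $(2,2)$-ruling sets. For randomized algorithms, trees cannot give more than $O(\log\log n)$~\cite{BMU25}. On graphs of arboricity $\alpha$, the problem can be solved in $\widetilde O(\log^{5/8}\alpha+\log^{5/3}\log n)$ rounds~\cite{BLMU26}. Since $\alpha\le\Delta$, our bound shows that a polylogarithmic dependence on $\alpha$ is necessary.

Polylogarithmic randomized lower bounds are known for MIS and for matching problems. One method is indistinguishability, as in the KMW bound~\cite{KMW16}, its simplified proof~\cite{CL21}, and its adaptation to MIS~\cite{BGKO22}. From~\cite{BGKO22} we take the idea of bounding the selection probability of a node by exhibiting a dense set of nodes with the same view. A second method is self-reduction~\cite{KS25,BDO26}. Recently, Khoury and Schild~\cite{KS26} proved an $\Omega(\log n/\log\log n)$ bound for MIS on graphs that consist of large cliques joined by random bipartite graphs. Our graphs also consist of large cliques. Their instances are easy for $(2,2)$-ruling sets, because an MIS of the low-degree graph of cliques yields a solution. Our connections between cliques are explicit, and our argument is different.

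\subsection{Organization of the Paper}
Section~\ref{sec:model} defines the models and the complexity measures. Section~\ref{sec:alg} contains the weighted algorithm, and Section~\ref{sec:lb} contains the lower bounds. Three verifications are deferred to Appendix~\ref{app:proofs}. No proof relies on a result from another paper.

\section{Model and Definitions}\label{sec:model}

We work in the \LOCAL{} model~\cite{Lin92}. The nodes of a graph communicate with their neighbors in synchronous rounds, with no limit on message size or local computation. An \emph{input} is a graph of maximum degree at most $\Delta$ on the node set $\{1,\dots,n\}$. The name of a node is its identifier, ports are ordered by identifier, and all nodes know $n$ and $\Delta$. We write $N[v]$ for the set consisting of $v$ and its neighbors. Logarithms are binary.

A set $S$ \emph{covers} a node $v$ if some node of $S$ is at distance at most $2$ from $v$. A \emph{$(2,2)$-ruling set} is an independent set that covers every node. The \emph{radius-$r$ view} of a node set $U$ is the subgraph induced by the nodes at distance at most $r$ from $U$, identifiers included.

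\begin{definition}[Non-Signaling Outcomes]
An \emph{outcome} assigns to every input a probability distribution over node sets $S$. It has \emph{locality $T$} if, for every node set $U$, the distribution of $S\cap U$ is the same in any two inputs in which $U$ has the same radius-$(T+1)$ view.
\end{definition}

The extra hop allows nodes to know their neighbors at the start. Every $T$-round algorithm defines an outcome with locality $T$, even if it uses shared randomness, quantum communication, or shared entanglement~\cite{GKM09,AF14}.

For averaged measures we consider the \emph{named} version of the problem. Every node outputs the identifier of a ruling set node within distance $2$, and ruling set nodes output their own identifier. Let $T_v$ be the round in which $v$ commits to its output.

\begin{definition}[Weighted Averaged and Expected Complexity~\cite{BGKO22}]
Consider an algorithm whose output is correct with probability $1$. Its \emph{node expected complexity} is the maximum of $\E[T_v]$ over all inputs and all nodes $v$. If every node $v$ is also given a weight $w(v)>0$, its \emph{weighted node-averaged complexity} is the supremum of $\sum_v w(v)\E[T_v]/\sum_v w(v)$ over all inputs and all weights.
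\end{definition}

\section{Algorithms}\label{sec:alg}

The following algorithm is the one of~\cite{BGKO22}, with degrees replaced by weights.

\begin{theorem}\label{thm:weighted}
Named $(2,2)$-ruling sets can be computed in the randomized \LOCAL{} model with weighted node-averaged complexity $O(1)$.
\end{theorem}
\begin{proof}
We repeat an $O(1)$-round iteration on the graph induced by the set $V$ of undecided nodes. Neighborhoods refer to this graph. Let $\nu(x)=w(N[x])$, and order the nodes by $\nu$, breaking ties by identifier. Every node $x$ marks itself independently with probability $p_x=w(x)/(2\nu(x))$. A marked node joins the ruling set if it has no larger marked neighbor. Every node within distance $2$ of a joining node outputs the name of one such node (its own, if it joins) and is then decided. The ruling set remains independent, because all neighbors of a joining node are decided.

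Let $\ell(u)=\sum_{x\in N[u]}p_x$. Call $v$ \emph{bad} if $\ell(u)<1/4$ for all $u\in N[v]$. Since $w(v)=2p_v\sum_{u\in N[v]}w(u)$, the bad nodes have total weight at most
\[
\sum_{u:\,\ell(u)<1/4}2\,w(u)\,\ell(u)\le w(V)/2 .
\]
If $v$ is not bad, fix $u\in N[v]$ with $\ell(u)\ge1/4$. With probability at least $1-e^{-1/4}$, some node of $N[u]$ is marked. Condition on $x$ being the largest marked node of $N[u]$. The larger neighbors $y$ of $x$ inside $N[u]$ are then unmarked. Those outside $N[u]$ are unaffected by the conditioning, and they satisfy $\sum_y p_y\le\sum_y w(y)/(2\nu(x))\le1/2$. So $x$ joins with probability at least $1/2$, in which case $v$ is decided.

Each iteration thus removes, in expectation, at least a fraction $(1-e^{-1/4})/4>1/20$ of the undecided weight. Summing the geometric series proves the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

This section proves the following theorem.

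\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $T\ge0$ be an integer, let $k=T+2$ and $0<\varepsilon\le1/2$, and let $n>\Delta\ge(k/\varepsilon)^{ck^3}$. For every outcome with locality $T$, there are an input and a node $v$ such that
\[
\Pr[\,S\text{ is independent and covers }v\,]\le\varepsilon .
\]
This holds even if the outcome is defined only on inputs in which every closed neighborhood is a union of at most $ck^4\log(k/\varepsilon)$ cliques.
\end{theorem}

\subsection{Summary of the Lower Bound for MIS}

We first restate the mechanism of~\cite{KMW16,BGKO22} in the form that we will use. Give the nodes random identifiers. The probability that a node is selected then depends only on the isomorphism type of its view. If this view occurs at all members of some clique of size $M$, the probability is at most $1/M$. Call the sum of the selection probabilities of a node set its \emph{mass}. To make MIS hard, it suffices to find a root whose closed neighborhood has small mass.

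Let every node lie in cliques of sizes $K,K^2,\dots,K^{k+2}$, with indices $0,\dots,k+1$, and let it carry counters $b_0,\dots,b_{k+1}$. Moving inside clique $i$ changes $b_i$ if $i=0$ or $b_{i-1}=0$, and changes nothing otherwise. Delete the nodes with $b_{k+1}\ne0$, and start from a root whose counters are all zero. A neighbor of the root in clique $i$ has $b_i\ne0$. All members of its clique $i+1$ therefore have the same counters, and so the same view. Hence the neighbors of the root in clique $i$ have mass at most $1/K$. The root has no such clique. However, it cannot detect within $k$ steps that $b_0=0$, because a difference in the counters advances by only one index per step.

This argument fails at distance $2$. There are about $K^{2k}$ nodes at that distance, and no clique has more than $K^{k+2}$ members.

\subsection{Our Plan}

We keep these counters, and we add three ingredients.

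\paragraph{Clusters.}
We replace each node by a large clique, a \emph{cluster}, indexed by the bit vectors of length $L$. For each bit position, or \emph{level}, $s$, there are \emph{side edges} to other clusters. They connect \emph{blocks}: sets of $2^s$ nodes that agree on all levels from $s$ upward. A cluster minus one node is a union of $L$ blocks. The counters will bound the mass of each of these blocks, and hence the mass of every cluster next to the root.

\paragraph{Gaining a Factor at Distance Two.}
It remains to bound the mass of the blocks that are reached by two side edges. There are about $K^{2k}$ of them. We arrange that each has $2^g$ indistinguishable copies in its own cluster, where $g=\Theta(k\log K)$. Its mass is then at most $2^{-g}$. For a block next to the root, the copies must be indistinguishable without being identical. We achieve this with a chain of $k+1$ \emph{inner registers} of $g$ levels each, along which a difference advances by one register per step.

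\paragraph{Hiding the Root.}
The inner registers give the neighbors of the root a structure that the root lacks. We delay the discovery of this fact with a chain of $k+1$ \emph{outer registers}. Each outer register spans an entire chain of inner registers.

In total we need $L=(k+1)^2g=\Theta(k^3\log K)$ levels, which explains the cube root. To obtain exact isomorphisms between views, we build all graphs as induced subgraphs of a single Cayley graph. A finite automaton decides which nodes are present.

\subsection{The Graph Family}

\paragraph{Parameters.}
Given $k\ge2$ and $\varepsilon\le1/2$, set
\[
m=\lceil50\log(k/\varepsilon)\rceil,\qquad K=2^m,\qquad g=(2k+7)m,\qquad L=(k+1)^2g .
\]
Then $L\le13k^3m$. Since $m\ge100$, we have $m^3\le2^{m/2}$. Also $2^{m/2}\ge(k/\varepsilon)^{25}\ge4^{16}k^9/\varepsilon$. Hence
\begin{equation}\label{eq:param}
9L^3/K\le\varepsilon,\qquad\text{and in particular}\qquad L\le K .
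\end{equation}
The \emph{levels} are $0,\dots,L-1$. We split them into consecutive intervals $I_0,\dots,I_k$ of equal length, called \emph{stages}, and we put $I_{k+1}=\emptyset$. We split each stage $I_t$ into consecutive \emph{segments} $I_{t,0},\dots,I_{t,k}$ of $g$ levels. The \emph{window} of a level $s\in I_t$ is
\[
\Win(s)=\{s'\in I_t\cup I_{t+1}:s'\ge s\}.
\]

\paragraph{The Cayley Graph.}
Let $A=\F_2^L$, with basis $e_0,\dots,e_{L-1}$, and let $A_s$ be the span of $e_0,\dots,e_{s-1}$. For $0\le i\le k+1$, let $Q_i=\Z/K^{i+1}\Z$. For every level $s$ and every $i$, take a copy $Q_{s,i}=\{(s,i,q):q\in Q_i\}$ of the group $Q_i$. An element $\sigma=(s,i,q)$ with $q\ne0$ is a \emph{side letter} of \emph{level} $s$ and \emph{index} $i$. By \eqref{eq:param}, the number of side letters is at most
\begin{equation}\label{eq:letters}
L\sum_{i=0}^{k+1}K^{i+1}\le2K^{k+3}.
\end{equation}
Let $\Gamma$ be the free product of $A$ and all the groups $Q_{s,i}$, subject to the relations
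\begin{equation}\label{eq:rel}
a\sigma=\sigma a\qquad\text{whenever $\sigma\in Q_{s,i}$ and $a\in A$ vanishes on $\Win(s)$.}
\end{equation}
In particular, $Q_{s,i}$ commutes with $A_s$. There is an evident homomorphism from $\Gamma$ onto $A\times\prod_{s,i}Q_{s,i}$. It shows that $A$ and each $Q_{s,i}\times A_s$ embed as subgroups of $\Gamma$.

Let $X$ be the graph on $\Gamma$ in which every coset $xA$ and every coset $xQ_{s,i}A_s$ is a clique, and which has no other edges. The neighbors of $x$ are the elements $xa$ with $a\in A\setminus\{0\}$, and the elements $x\sigma a$ with $\sigma$ a side letter of some level $s$ and $a\in A_s$. Left multiplications are automorphisms of $X$. Every closed neighborhood is a union of $1+L(k+2)$ cliques.

\begin{lemma}\label{lem:size}
At most $2^{5L}$ nodes of $X$ are within distance $k+2$ of the identity $1$.
\end{lemma}
The proof is in Appendix~\ref{app:proofs}.

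\paragraph{States.}
There is an \emph{outer register} $R_t$ for every stage $I_t$, and an \emph{inner register} $R_{t,j}$ for every segment $I_{t,j}$. We call this stage or segment the \emph{interval} of the register. A \emph{state} $\omega$ consists of
\begin{itemize}[noitemsep]
\item \emph{counters} $b_i\in Q_i$ for $0\le i\le k+1$;
\item for each register, with interval $I$, an \emph{offset} in $\F_2^I$ and a \emph{table} that has one entry in $Q_i$ for every pair $(s,i)$ with $s\in I$.
\end{itemize}
A register is \emph{charged} if its table is nonzero. For $0\le t\le k$, the \emph{flag} $f_t$ is $1$ if $R_t$ or $R_{t,k}$ is charged, and $0$ otherwise. We put $f_{-1}=0$. The tables determine which registers are \emph{active}:
\begin{itemize}[noitemsep]
\item $R_t$ is active if $f_{t-1}=0$;
\item $R_{t,j}$ is active if $f_{t-1}=1$, and either $j=0$ or $R_{t,j-1}$ is not charged.
\end{itemize}
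A state is \emph{deleted} if $f_k=1$ or $b_{k+1}\ne0$.

\paragraph{Transitions.}
An element $a\in A$ acts on a state by rule (A). An element $(s,i,q)$ with $s\in I_t$ acts by rules (B) and (C).
\begin{itemize}
\item[(A)] Add to the offset of every active register the restriction of $a$ to its interval.
\item[(B)] If $i=0$ or $b_{i-1}=0$, add $q$ to $b_i$.
\item[(C)] Add $q$ to entry $(s,i)$ of the active register whose interval contains $s$, provided that such a register exists, that its offset vanishes at all levels $s'\ge s$, and that either $t=k$ or the offset of $R_{t+1}$ is zero.
\end{itemize}
Note that at most one active register contains a given level, and that counters and registers never influence each other.

\begin{lemma}\label{lem:action}
These rules define a right action $(\omega,x)\mapsto\omega x$ of $\Gamma$ on the set of states.
\end{lemma}
The proof is in Appendix~\ref{app:proofs}.

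\begin{definition}[The Graphs $G(\omega)$]
For a state $\omega$, let $G(\omega)$ be the subgraph of $X$ induced by the elements $x$ that are within distance $k+2$ of $1$ in $X$ and for which $\omega x$ is not deleted. We add isolated nodes so that there are exactly $n$ nodes.
\end{definition}

We choose the constant $c$ in Theorem~\ref{thm:main} so that $2^{5L}\le(k/\varepsilon)^{ck^3}$ and $1+L(k+2)\le ck^4\log(k/\varepsilon)$. By Lemma~\ref{lem:size}, every $G(\omega)$ then becomes an admissible input under any assignment of identifiers. Our hard instance is $G(\omega_0)$, where $\omega_0$ is the all-zero state, and the hard node is $1$.

\subsection{Indistinguishability}

Fix an outcome with locality $T$, and let $S'$ be the set of nodes of $S$ that have no neighbor in $S$. The set $S'$ is always independent, and it equals $S$ if $S$ is independent. Membership of $x$ in $S'$ is determined by $S\cap N[x]$. Hence $\Pr[x\in S']$ depends only on the radius-$k$ view of $x$.

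Assign the identifiers of $G(\omega)$ by a uniformly random bijection. Define
\[
p(\omega)=\Pr[\,1\in S'\text{ in }G(\omega)\,],
\]
with $p(\omega)=0$ if $\omega$ is deleted. With random identifiers, nodes whose radius-$k$ balls are isomorphic as rooted graphs have the same distribution of views. They therefore belong to $S'$ with the same probability.

\begin{observation}\label{obs:translate}
If $x$ is within distance $2$ of $1$ in $X$, then $\Pr[\,x\in S'\text{ in }G(\omega)\,]=p(\omega x)$.
\end{observation}
Indeed, let $y$ be within distance $k$ of $1$ in $X$. Then $xy$ is a node of $G(\omega)$ if and only if $y$ is a node of $G(\omega x)$. So left multiplication by $x$ is an isomorphism between the two balls. If $\omega x$ is deleted, both sides are zero.

A clique contains at most one node of $S'$. Observation~\ref{obs:translate} thus gives, for every state $\omega$ and all $s$ and $i$,
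\begin{align}
\sum_{a\in A}p(\omega a)&\le1,\label{eq:pack1}\\
\sum_{\sigma\in Q_{s,i}}\ \sum_{a\in A_s}p(\omega\sigma a)&\le1.\label{eq:pack2}
\end{align}

Write $\omega\approx\omega'$ if the following holds for every product $x$ of elements of $A$ and at most $k$ side letters: $\omega x$ is deleted if and only if $\omega'x$ is deleted. In that case $G(\omega)$ and $G(\omega')$ contain the same elements within distance $k$ of $1$ in $X$. Therefore $p(\omega)=p(\omega')$.

\begin{lemma}[Indistinguishable States]\label{lem:hidden}
Let $\omega$ be a state and let $a\in A$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\omega'$ differs from $\omega$ only in $b_0$, then $\omega\approx\omega'$.
\item If $a$ is supported on $I_0$, then $\omega\approx\omega a$.
\item If $f_{t-1}=1$ in $\omega$ and $a$ is supported on $I_{t,0}$, then $\omega\approx\omega a$.
\item If $f_{t-1}=1$ and $R_{t,j}$ is charged in $\omega$, where $j<k$, and $a$ is supported on $I_{t,j+1}$, then $\omega=\omega a$.
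\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:proofs}. Parts (a), (b), and (c) correspond to the chains of counters, outer registers, and inner registers. In each chain, a side letter advances a difference by at most one position.

\subsection{The Mass of the Two-Hop Neighborhood}

The first lemma bounds the mass of an entire cluster.

\begin{lemma}[Clusters]\label{lem:cluster}
Let $\omega$ be a state in which all offsets are zero.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $b_i\ne0$, then $\sum_{a\in A}p(\omega a)\le(L+1)/K^{i+2}$.
\item In any case, $\sum_{a\in A}p(\omega a)\le(L+1)/K^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if $i=k+1$, then all the states $\omega a$ are deleted. So let $i\le k$, and fix a level $s$. In the state $\omega e_s$, an active register that contains $s$ has a nonzero offset at level $s$. Hence rule (C) does nothing for letters of level $s$. Since $b_i\ne0$, rule (B) does nothing for letters of index $i+1$. Thus $Q_{s,i+1}$ fixes $\omega e_s$, and \eqref{eq:pack2} gives
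\[
\sum_{a\in e_s+A_s}p(\omega a)\le\frac1{|Q_{i+1}|}=\frac1{K^{i+2}} .
\]
The $L$ sets $e_s+A_s$ partition $A\setminus\{0\}$. For the remaining term, Lemma~\ref{lem:hidden}(b) and the case $s=0$ give $p(\omega)=p(\omega e_0)\le1/K^{i+2}$.

For (b), setting $b_0=1$ changes none of the values $p(\omega a)$, by Lemma~\ref{lem:hidden}(a). Now apply (a) with $i=0$.
\end{proof}

The second lemma provides the factor that we need at distance two.

\begin{lemma}[Blocks]\label{lem:gain}
Let $\omega$ be a state and let $s\in I_{t,j}$. Suppose that $f_t=1$, or that $f_{t-1}=1$ and $R_{t,j}$ is charged. Then $\sum_{a\in A_s}p(\omega a)\le2^{-g}$.
\end{lemma}
\begin{proof}
Elements of $A$ do not change tables, so the hypothesis holds for every state $\omega a$. If $t=k$ and $f_k=1$, all these states are deleted. If $t<k$ and $f_t=1$, let $J=I_{t+1,0}$. If $f_t=0$, then $f_{t-1}=1$ and $R_{t,j}$ is charged, which forces $j<k$. In that case let $J=I_{t,j+1}$.

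By part (c) or part (d) of Lemma~\ref{lem:hidden}, we have $p(\omega aa')=p(\omega a)$ for all $a\in A_s$ and all $a'$ supported on $J$. The segment $J$ has $g$ levels, all above $s$, so the sums $a+a'$ are distinct. Now \eqref{eq:pack1} gives $2^g\sum_{a\in A_s}p(\omega a)\le1$.
\end{proof}

We also need to describe what a side letter does after a move inside a cluster. Let $\omega^\sigma$ be the state obtained from $\omega$ by applying only rule (B) for $\sigma$.

\begin{lemma}[Reordering]\label{lem:reorder}
Let $\omega$ be a state in which all offsets are zero and $R_0,\dots,R_t$ are active. Let $a\in A$ be supported on $I_0\cup\dots\cup I_t$, and let $\sigma$ be a side letter whose level lies in this union. Then $\omega a\sigma\in\{\omega\sigma a,\ \omega^\sigma a\}$.
\end{lemma}
\begin{proof}
Let $s\in I_{t'}$ be the level of $\sigma$. If $a$ vanishes on $\Win(s)$, then $a\sigma=\sigma a$ by \eqref{eq:rel}. Otherwise, consider the state $\omega a$. In it, the offsets of $R_0,\dots,R_t$ are the restrictions of $a$, and the active register containing $s$ is $R_{t'}$. Either the offset of $R_{t'}$ is nonzero at some level $s'\ge s$, or the offset of $R_{t'+1}$ is nonzero. In both cases rule (C) does nothing. Rule (B) commutes with rule (A), so $\omega a\sigma=\omega^\sigma a$.
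\end{proof}

\begin{lemma}[Total Mass]\label{lem:total}
The sum of $p(\omega_0x)$ over all $x$ within distance $2$ of $1$ in $X$ is at most $9L^3/K$.
\end{lemma}
\begin{proof}
Below, $\sigma=(s,i,q)$ and $\sigma'=(s',i',q')$ denote side letters. A side letter of level $s$ commutes with $A_s$. Hence every element within distance $2$ of $1$ has at least one of the following forms:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $a$, with $a\in A$;
\item $\sigma a$, with $a\in A$;
\item $a\sigma$, with $a\in A$;
\item $\sigma a\sigma'$, with $a\in A_{\max\{s,s'\}}$.
\end{enumerate}
In (4) we may assume that $(s,i)\ne(s',i')$, since otherwise the element has form (1) or (2).

\paragraph{At Most One Side Letter.}
By Lemma~\ref{lem:cluster}(b), form (1) contributes at most $(L+1)/K^2$.

Now fix $\sigma$. The states $\omega_0\sigma$ and $\omega_0^\sigma$ have zero offsets and $b_i=q\ne0$. All outer registers are active in $\omega_0$, so Lemma~\ref{lem:reorder} gives $\omega_0a\sigma\in\{\omega_0\sigma a,\omega_0^\sigma a\}$ for every $a\in A$. By Lemma~\ref{lem:cluster}(a), forms (2) and (3) together contribute at most $3(L+1)/K^{i+2}$ for this $\sigma$. They contribute nothing if $i=k+1$, because the states are then deleted. There are at most $LK^{i+1}$ side letters of index $i$. So forms (1) to (3) contribute at most
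\[
\frac{L+1}{K^2}+(k+1)\cdot\frac{3L(L+1)}{K}\le\frac{8L^3}{K}.
\]

\paragraph{Two Side Letters.}
Fix $\sigma$ and $\sigma'$, with $s\in I_t$ and $s'\in I_{t',j'}$, and let $\omega_1=\omega_0\sigma$. In $\omega_1$ all offsets are zero, and the only nonzero table entry is entry $(s,i)$ of $R_t$. Thus $f_t=1$ and all other flags are $0$. The active registers are the inner registers of stage $t+1$ (if $t<k$) and the outer registers of all other stages. Since $(s',i')\ne(s,i)$, the register $R_t$ is still charged in $\omega_1\sigma'$.

Suppose first that $s'\ge s$. Then $a\in A_{s'}$ and $\omega_1a\sigma'=(\omega_1\sigma')a$. All offsets of $\omega_1$ are zero, so $\sigma'$ adds $q'\ne0$ to a zero entry of the active register containing $s'$. If $t'\ne t+1$, this register is $R_{t'}$, and $f_{t'}=1$ in $\omega_1\sigma'$. If $t'=t+1$, it is $R_{t',j'}$, which becomes charged while $f_{t'-1}=1$. In both cases Lemma~\ref{lem:gain} applies to the state $\omega_1\sigma'$ and the level $s'$. The contribution is at most $2^{-g}$.

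Suppose now that $s'<s$. Then $a\in A_s$, and the registers $R_0,\dots,R_t$ are active in $\omega_1$. Lemma~\ref{lem:reorder} gives $\omega_1a\sigma'\in\{\omega_1\sigma'a,\ \omega_1^{\sigma'}a\}$. Both $\omega_1\sigma'$ and $\omega_1^{\sigma'}$ have $f_t=1$, so Lemma~\ref{lem:gain} applies to each of them with the level $s$. The contribution is at most $2\cdot2^{-g}$.

By \eqref{eq:letters} and $2^g=K^{2k+7}$, form (4) contributes at most $(2K^{k+3})^2\cdot2\cdot2^{-g}=8/K$ in total. Finally, $8L^3/K+8/K\le9L^3/K$.
\end{proof}

\subsection{Lower Bounds for Ruling Sets}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Consider $G(\omega_0)$ with random identifiers. The state $\omega_0$ is not deleted, so $1$ is a node of this graph. If $S$ is independent and covers $1$, then $S'=S$ contains an element within distance $2$ of $1$ in $X$. By Observation~\ref{obs:translate}, Lemma~\ref{lem:total}, and \eqref{eq:param}, this has probability at most $9L^3/K\le\varepsilon$. Some fixed assignment of identifiers therefore gives probability at most $\varepsilon$.

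The proof evaluated the outcome only on the graphs $G(\omega)$. Their closed neighborhoods are unions of at most $1+L(k+2)$ cliques, which gives the last sentence of the theorem.
\end{proof}

\begin{corollary}\label{cor:worst}
Let $n>\Delta$, with $\Delta$ sufficiently large. Every outcome that is a $(2,2)$-ruling set with probability at least $2/\log\Delta$ on every input has locality $\Omega\big((\log\Delta/\log\log\Delta)^{1/3}\big)$. This holds even for inputs in which every closed neighborhood is a union of $O(\log^{4/3}\Delta)$ cliques. In particular, randomized and quantum \LOCAL{} algorithms for general $n$-node graphs need $\Omega\big((\log n/\log\log n)^{1/3}\big)$ rounds.
\end{corollary}
\begin{proof}
Let $\varepsilon=1/\log\Delta$ and $k=\big\lfloor(\log\Delta/(2c\log\log\Delta))^{1/3}\big\rfloor$. For large $\Delta$ we have $k\ge2$ and $k/\varepsilon\le\log^2\Delta$. Hence $(k/\varepsilon)^{ck^3}\le\Delta$, and Theorem~\ref{thm:main} rules out locality $k-2$. Moreover, $ck^4\log(k/\varepsilon)=O(\log^{4/3}\Delta)$. For the last claim, take $\Delta=n-1$.
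\end{proof}

\begin{corollary}\label{cor:exp}
For $n>\Delta$, the node expected complexity of computing named $(2,2)$-ruling sets in the randomized \LOCAL{} model is $\Omega\big((\log\Delta/\log\log\Delta)^{1/3}\big)$. On general $n$-node graphs it is $\Omega\big((\log n/\log\log n)^{1/3}\big)$.
\end{corollary}
\begin{proof}
Consider an algorithm whose node expected complexity is at most an integer $\tau\ge1$. Run it for $2\tau$ rounds. In two more rounds, let $S$ be the set of nodes that have been named so far by some node within distance $2$. The set $S$ is contained in the ruling set that the algorithm would eventually produce, so it is independent. By Markov's inequality, every node commits within $2\tau$ rounds with probability at least $1/2$, and it is then covered by $S$.

We have obtained an outcome with locality $2\tau+2$ that covers every node with probability at least $1/2$. With $k$ as in the previous proof, Theorem~\ref{thm:main} forces $2\tau+2>k-2$.
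\end{proof}

\appendix
\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:size}]
Every element within distance $k+2$ of $1$ can be written as $a_0\sigma_1a_1\cdots\sigma_ha_h$, with $h\le k+2$, side letters $\sigma_j$, and $a_j\in A$. For $j=1,\dots,h$ in this order, split $a_{j-1}$ into a part supported on the window of the level of $\sigma_j$ and a part that vanishes on this window. By \eqref{eq:rel}, the second part can be moved across $\sigma_j$ and added to $a_j$.

A window has at most $2(k+1)g$ levels, so each pair $(a_{j-1},\sigma_j)$ now takes at most $2K^{k+3}\cdot2^{2(k+1)g}$ values. Since $1+2K^{k+3}\le2^g$, the number of elements is at most
\[
2^L\big(1+2K^{k+3}\,2^{2(k+1)g}\big)^{k+2}\le2^{L+(2k+3)(k+2)g}\le2^{5L}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:action}]
Rule (A) changes only offsets, and the set of active registers depends only on tables. So rule (A) is an action of $A$.

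Let $s\in I_{t,j}$. An element of $Q_{s,i}$ can change only $b_i$ and the tables of $R_t$ and $R_{t,j}$. The conditions in rules (B) and (C) depend only on $b_{i-1}$, on $f_{t-1}$, on the table of $R_{t,j-1}$, and on offsets. The element changes none of these. So rules (B) and (C) are an action of $Q_{s,i}$.

It remains to check \eqref{eq:rel}. Let $\sigma\in Q_{s,i}$, and let $a$ vanish on $\Win(s)$. The only offset coordinates that $\sigma$ reads are at levels in $\Win(s)$, and $a$ changes none of them. So $\sigma$ has the same effect before and after $a$. Conversely, the only registers that $\sigma$ can activate or deactivate are $R_{t,j+1}$ and the registers of stage $t+1$. Their intervals lie in $\Win(s)$, where $a$ vanishes. So $a$ has the same effect before and after $\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hidden}]
For each of (a), (b), and (c), we define properties $P_0,\dots,P_k$ of a pair of states, each of which implies the next. We show that the given pair satisfies $P_0$, that applying the same element of $A$ to both states preserves $P_h$, and that applying the same side letter turns $P_h$ into $P_{h+1}$ for $h<k$. Under $P_k$, the two states agree on $f_k$ and $b_{k+1}$. Together these facts prove the relation $\approx$.

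\paragraph{Part (a).}
Let $P_h$ say that the states agree except possibly in $b_0,\dots,b_h$. The given pair satisfies $P_0$. Rules (A) and (C) neither read nor write counters. A side letter of index $i\ge h+2$ reads $b_{i-1}$, on which the states agree. A side letter of index $i\le h+1$ changes no counter other than $b_i$.

\paragraph{Part (b).}
Let $P_h$ say that the states agree on all counters, on all offsets in stages $t>h$, and on all tables in stages $t\ge h$. The pair $\omega,\omega a$ satisfies $P_0$.

Under $P_h$, the flags $f_t$ agree for $t\ge h$. So in every stage $t>h$, the same registers are active in both states, and rule (A) preserves $P_h$. A side letter of a stage $t>h$ reads only counters, the flag $f_{t-1}$, tables of stage $t$, and offsets of stages $t$ and $t+1$. It thus has the same effect on both states. A side letter of a stage $t\le h$ has the same effect on the counters, and it changes no table in a stage above $h$. In both cases $P_{h+1}$ holds.

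\paragraph{Part (c).}
Let $P_h$ say that the states agree except possibly in the offsets of $R_{t,0},\dots,R_{t,h}$ and in the tables of $R_{t,0},\dots,R_{t,h-1}$. Since $f_{t-1}=1$ in $\omega$, the register $R_t$ is inactive. So $a$ changes only the offset of $R_{t,0}$, and $P_0$ holds.

Under $P_h$ with $h\le k$, the tables of $R_t$ and $R_{t,k}$ agree, and hence all flags agree. So the same registers are active in both states, with the possible exception of $R_{t,1},\dots,R_{t,h}$. Thus rule (A) preserves $P_h$. Whether rule (C) changes a given register depends only on whether it is active, on its own offset, and on the offset of an outer register. Hence a side letter has the same effect on both states, except possibly on the tables of $R_{t,0},\dots,R_{t,h}$. This gives $P_{h+1}$.

\paragraph{Part (d).}
The only registers whose intervals meet $I_{t,j+1}$ are $R_t$ and $R_{t,j+1}$. The first is inactive because $f_{t-1}=1$. The second is inactive because $R_{t,j}$ is charged. So $a$ changes nothing.
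\end{proof}

\end{document}
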